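\documentclass[11pt,reqno,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bfseries Stable computation of the generalized Cholesky and LU factors\\ without pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}\medskip

The rounding errors of the usual algorithms for the generalized Cholesky factorization and for the LU factorization without pivoting grow with the size of the factors. We show that this can be avoided in the standard model of floating-point arithmetic, with no extra precision. For any nonzero matrix of order $N$, a randomized algorithm with $O(N^3)$ operations returns factors that are close, column by column (row by row for $U$), to the exact factors of a single nearby matrix. With probability at least $1-\delta$, these relative errors and the normwise backward error are at most the unit roundoff $u$ times a fixed polynomial, of large degree, in $N/\delta$, provided this product is at most one. For symmetric matrices, a deterministic algorithm that starts from a computed eigendecomposition adds an error of only $O(N^3u)$, when this is small, and takes $O(N^4+N^3\log(1/u))$ operations. No growth factor or condition number enters these bounds.

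\medskip\noindent{\em AMS classification:} 15A23; 65F05; 65G50

\medskip\noindent{\em Keywords:} Generalized Cholesky factorization; LU factorization; Mixed forward-backward stability; Element growth; Rigorous perturbation bound

\section{Introduction}

Write $\R^{m\times n}$ for the real $m\times n$ matrices, $I_r$ for the identity of order $r$, and $e_k$ for the $k$th unit vector. A symmetric $K\in\R^{N\times N}$ with nonzero leading principal minors has a unique factorization
\begin{equation}\label{fac}
K=LJL^T,\qquad J=\diag(\pm1),
\end{equation}
where $L$ is lower triangular with positive diagonal. We call it the generalized Cholesky factorization. The main example \cite{Zhao} is the saddle point matrix
\begin{equation}\label{saddle}
K=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},\qquad J=J_{m+n}=\diag(I_m,-I_n),
\end{equation}
with $A\in\R^{m\times m}$ positive definite, $B\in\R^{n\times m}$ of full row rank, and $C$ positive semidefinite.

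The sensitivity of triangular factors has been studied at length; see \cite{CS,LW,LY} and their references. For \eqref{saddle}, Li and Yang \cite[Theorem 3.1]{LY} proved that if $\Delta K$ is symmetric and $\|L^{-1}\|_2^2\|\Delta K\|_F<1/2$, then $K+\Delta K$ has a generalized Cholesky factorization $\wt LJ_{m+n}\wt L^T$ with
\begin{equation}\label{LY}
\|\wt L-L\|_F\le(2+\sqrt2)\,\|L^{-1}\|_2\Big[\inf_{\Sigma}\kappa_2(L\Sigma^{-1})\Big]\|\Delta K\|_F,
\end{equation}
where $\Sigma$ ranges over the positive diagonal matrices. One would like to apply such bounds to a computed factor $\wh L$, with $\Delta K$ of order $u\|K\|_2$, where $u$ is the unit roundoff. But the backward error of the usual algorithm is of order $u|\wh L||\wh L^T|$, which can be arbitrarily larger. Even rounding the exact factor can change $LJL^T$ by this amount. We therefore allow a small error in the factor as well as in the matrix.

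Call a lower triangular $\wh L$, with a signature matrix $J$, an \emph{$\eps$-stable factor} of $K$ if there are a symmetric $\Delta K$ and a lower triangular $\wt L$ with positive diagonal such that
\begin{gather}
K+\Delta K=\wt LJ\wt L^T,\qquad \|\Delta K\|_2\le\eps\|K\|_2,\label{st1}\\
\|(\wh L-\wt L)e_k\|_2\le\eps\|\wt Le_k\|_2,\qquad |\wh L_{kk}-\wt L_{kk}|\le\eps\wt L_{kk}\qquad(1\le k\le N).\label{st2}
\end{gather}
This is a columnwise form of mixed forward-backward stability \cite[Section 1.5]{Higham}, which is simply called stability in \cite{TB}. The difficulty is that one $\Delta K$ must serve for all columns. Elimination without pivoting is not stable in this sense \cite[Lecture 20]{TB}, even for well-conditioned matrices \eqref{saddle}; see Remark \ref{r:ex}.

Pivoting \cite{Higham,SU} and random multipliers \cite{PQY} control element growth by factoring a different matrix. A small shift or random perturbation limits the growth \cite{GSS,SST}, but balancing the two errors gives bounds no better than order $\sqrt u$. Accuracy in spite of growth is known for special classes, such as tridiagonal matrices \cite{BD}, and it can be bought with higher precision (Remark \ref{r:prec}). We know of no earlier algorithm for general matrices that attains \eqref{st1}--\eqref{st2} in working precision with $\eps/u$ bounded by a polynomial in $N$.

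We give two such algorithms, assuming only that $u$ is smaller than the reciprocal of the polynomial. Thus the instability of unpivoted elimination belongs to the algorithm and not to the factorization. The idea is to keep every Schur complement as a product $XDX^T$, with $D$ diagonal and $X$ well conditioned after column scaling. These are the rank-revealing decompositions of Demmel et al.\ \cite{DGESVD}, on which rounding errors act as congruences close to the identity. Such a congruence extends to $K$ and hardly changes the columns already computed. The main problem is to keep $X$ well conditioned at a cost of $O(N^2)$ per step.

Section 2 contains notation and three lemmas. Section 3 gives a randomized $O(N^3)$ algorithm for \eqref{fac}, whose error bound has large degree, and Section 4 extends it to the LU factorization. Section 5 gives a slower deterministic algorithm for \eqref{fac} with a bound of low degree. Section 6 concludes.

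\section{Notation and basic lemmas}

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\kappa_2(X)=\|X\|_2\|X^{-1}\|_2$. Absolute values are entrywise. The letter $c$ denotes absolute constants, possibly different at each occurrence, and the constants in $O(\cdot)$ are absolute. We use the standard model \cite[Section 2.2]{Higham}: each of the operations $+,-,\times,/,\sqrt{\ }$ has relative error at most $u$, comparisons are exact, and there is no overflow or underflow. The rounding errors are otherwise arbitrary. In particular, they may depend on the random choices of an algorithm.

Householder QR factorization of $\Omega\in\R^{N\times N}$ gives a computed $\wh Q$ for which there are an orthogonal $Q$ and a matrix $\Omega_0$ with \cite[Section 19.3]{Higham}
\begin{equation}\label{house}
Q^T\Omega_0\ \text{upper triangular},\qquad \|\Omega_0-\Omega\|_F\le cN^2u\|\Omega\|_F,\qquad \|\wh Q-Q\|_F\le cN^{5/2}u.
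\end{equation}

For a nonsingular $X=[x_1,\dots,x_r]$, put $\chi(X)=\sum_i\|x_i\|_2\|e_i^TX^{-1}\|_2$. This number is invariant under column scaling, and
\begin{equation}\label{chi}
\sum_i|a_i|\,\|x_i\|_2\le\chi(X)\|Xa\|_2\qquad(a\in\R^r).
\end{equation}

A \emph{partial factorization of level $k$} is an identity
\begin{equation}\label{partial}
K'=L'J'L'^T+\diag(0_k,\,XDX^T),
\end{equation}
where $L'\in\R^{N\times k}$ is lower trapezoidal with positive diagonal, $J'=\diag(\pm1)$, $X\in\R^{r\times r}$, $D=\diag(d_1,\dots,d_r)$ and $r=N-k$. Then $XDX^T$ is the Schur complement of the leading $k\times k$ block of $K'$. We use two operations on \eqref{partial}. An \emph{elimination step} substitutes an identity
\begin{equation}\label{elim}
XDX^T=\sigma ll^T+\diag(0,\,X'D'X'^T),\qquad \sigma=\pm1,\quad e_1^Tl>0.
\end{equation}
It raises the level by one and keeps $K'$. A \emph{move of size $\|F\|_2$} is the congruence by $P=\diag(I_k,I_r+F)$. It replaces $K',L',X$ by $PK'P^T,PL',(I_r+F)X$, and it preserves the shape and the diagonal of $L'$. The first lemma says that rounding errors in $X$ and $D$ are moves.

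\begin{lemma}\label{l:move}
Let $X$ and $D$ be nonsingular, and let $\wh D$ be diagonal with $|\wh d_i-d_i|\le\beta|d_i|$, where $\beta\le1/2$. Given $\wh X$, put $\Gamma=(\wh DD^{-1})^{1/2}$ and $F=(\wh X\Gamma-X)X^{-1}$. Then
\[
(I_r+F)X=\wh X\Gamma,\qquad (I_r+F)XDX^T(I_r+F)^T=\wh X\wh D\wh X^T.
\]
If $\|\wh x_i-x_i\|_2\le\beta\|x_i\|_2$ for all $i$, then $\|F\|_2\le3\beta\chi(X)$. If $\|\wh X-X\|_2\le\beta\|X\|_2$, then $\|F\|_2\le3\beta\kappa_2(X)$.
\end{lemma}
\begin{proof}
The identities are immediate. Since $\|\Gamma-I_r\|_2\le\beta$, in the first case $\|\Gamma_{ii}\wh x_i-x_i\|_2\le3\beta\|x_i\|_2$, and we use $F=\sum_i(\Gamma_{ii}\wh x_i-x_i)e_i^TX^{-1}$. In the second case $\|\wh X\Gamma-X\|_2\le3\beta\|X\|_2$.
\end{proof}

\begin{lemma}\label{l:sum}
Start from a partial factorization of $K_0$ of level $0$. Apply elimination steps and moves whose sizes sum to at most $\rho\le1/4$. Then any product $P$ of consecutive moves, and any matrix $K'$ reached, satisfy
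\begin{equation}\label{acc}
\|P^{\pm1}-I_N\|_2\le2\rho,\qquad \|K'-K_0\|\le5\rho\|K_0\|\quad\text{in both norms}.
\end{equation}
Suppose that level $N$ is reached. Suppose also that each vector $l$ in \eqref{elim} is approximated with relative error at most $\rho$, both in norm and in its first entry. Then these approximations, padded with zeros, and the signs $\sigma$ form a $5\rho$-stable factor of $K_0$.
\end{lemma}
\begin{proof}
We have $\|P-I_N\|_2\le e^\rho-1\le1.2\rho$, which gives \eqref{acc}. Let $\wt L$ be the final $L'$. Its $k$th column is $Pl$, where $l$ is the padded vector from step $k$ and $P$ is the product of the later moves. This column has the same diagonal entry as $l$. Its distance from the approximation of $l$ is at most $3\rho\|l\|_2\le5\rho\|Pl\|_2$.
\end{proof}

The last lemma says that a polynomial varies slowly near a random point. It adapts to the cube a Gaussian estimate of Kelley and Meka \cite{KM}, which builds on work of Kane \cite{Kane}.

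\begin{lemma}\label{l:poly}
Let $p\not\equiv0$ be a real polynomial of degree at most $\ell$ in $q$ variables, let $z$ be uniform in $[-1,1]^q$, and let $\theta>0$. With probability at least $1-32q^{3/2}\ell^3\theta$,
\[
p(z')\ne0\quad\text{and}\quad\|\nabla p(z')\|_2\le|p(z')|/\theta\qquad\text{whenever }\|z'-z\|_2\le\theta.
\]
\end{lemma}
\begin{proof}
Let $a>0$. If $h$ is a polynomial of degree at most $\ell$ in one variable, then $|h'(t)|>a|h(t)|$ forces $t$ to be within $\ell/a$ of a complex root. For $t$ uniform in $[-1,1]$, this has probability at most $\ell^2/a$.

Now let $f$ be a vector of polynomials of degree at most $\ell$ in $z$, and let $g$ be an independent standard Gaussian vector. For fixed $z$, both $|g^T\partial_if|\ge\|\partial_if\|_2/2$ and $|g^Tf|\le2\|f\|_2$ hold with probability greater than $1/2$. Applying the scalar bound to $g^Tf$ as a function of $z_i$ gives
\[
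\Pr\{\|\partial_if(z)\|_2>4a\|f(z)\|_2\}\le2\ell^2/a.
\]
Use this for all $i$ and for $f=\nabla^jp$, $0\le j<\ell$, the vector of all ordered partial derivatives of order $j$. Take $a=1/(16\theta\sqrt q)$. Outside an event of probability $2q\ell^3/a=32q^{3/2}\ell^3\theta$, we obtain $\|\nabla^jp(z)\|_2\le(4\theta)^{-j}|p(z)|$ for all $j$. In particular $p(z)\ne0$. Taylor's formula now gives $|p(z')|\ge(2-e^{1/4})|p(z)|$ and $\|\nabla p(z')\|_2\le e^{1/4}|p(z)|/(4\theta)$, and the claim follows.
\end{proof}

\section{A stable generalized Cholesky factorization in $O(N^3)$ operations}

Let $\xi_i=e_1^Tx_i$ be the entries of the first row of $X$. A \emph{sweep} computes, starting from $w_{r+1}=0$,
\begin{align}
w_i&=w_{i+1}+(d_i\xi_i)x_i,& s_i&=e_1^Tw_i&&(i=r,\dots,1),\label{sw1}\\
x_i'&=x_i-(\xi_i/s_{i+1})w_{i+1},& d_i'&=d_is_{i+1}/s_i&&(i=1,\dots,r-1),\label{sw2}\\
l&=\sigma w_1/\sqrt{|s_1|},&\sigma&=\sign s_1.\label{sw3}
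\end{align}
The first entry of $x_i'$ is zero and is dropped when forming $X'$. If all $s_i\ne0$, expansion using $s_i=s_{i+1}+d_i\xi_i^2$ shows that
\[
d_ix_ix_i^T+\frac{w_{i+1}w_{i+1}^T}{s_{i+1}}=\frac{w_iw_i^T}{s_i}+d_i'x_i'x_i'^T,\qquad d_rx_rx_r^T=\frac{w_rw_r^T}{s_r}.
\]
Summing gives \eqref{elim}. These recurrences are the classical ones for square-root-free rotations and rank-one modifications \cite{Gent,GGMS}. A random rotation is known to make an unpivoted QR factorization rank revealing \cite{DDH}. We show that a single random rotation, together with a tiny random perturbation, keeps $X$ well conditioned through all $N$ sweeps.

\begin{algorithm}\label{a1}
Given a symmetric $K\ne0$ and $\eta>0$, put $\alpha=\max|K_{ij}|$.
\begin{enumerate}
\item Draw $\Omega\in\R^{N\times N}$ and a symmetric $G\in\R^{N\times N}$, with all free entries independent and uniform in $[-1,1]$. It is enough to store them with absolute error at most $u$.
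\item Compute the orthogonal factor $Q$ of $\Omega$ by Householder QR factorization. Form the lower triangle of $M=Q^T(K+\eta\alpha G)Q$. Factor $M=TDT^T$, with $T$ unit lower triangular, by symmetric Gaussian elimination without pivoting. Set $X=QT$.
\item For $k=1,\dots,N$, do a sweep, store $l$ in rows $k,\dots,N$ of column $k$ of $\wh L$, set $J_{kk}=\sigma$, and replace $(X,D)$ by $(X',D')$.
\end{enumerate}
\end{algorithm}

The algorithm has no pivot search and no iteration. It takes $O(N^3)$ operations, of which about $4N^3/3$ are in step 3.

\begin{theorem}\label{t:main}
There is an absolute constant $c_0$ with the following property. Let $0<\delta<1$, and suppose that
\begin{equation}\label{par}
c_0N\mu^3u\le\eta\le1,\qquad\text{where}\quad\mu=4N^2/\theta,\quad\theta=\delta/(4N)^8.
\end{equation}
Let $K\ne0$ be any symmetric matrix of order $N$. With probability at least $1-\delta$, and for all rounding errors allowed by the model, Algorithm \ref{a1} runs to completion and returns a $2N\eta$-stable factor of $K$. The smallest admissible $\eta$ gives $\eps=O(N^{32}\delta^{-3}u)$.
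\end{theorem}

\begin{proof}
By homogeneity we may take $\alpha=1$, so that $\|K\|_2\ge1$. Put $K_*=K+\eta G$. The constants $c$ below do not depend on $c_0$, which is taken large compared with them.

\emph{Step 1: the random event.} Call a pair $(K',\Omega')$, with $K'$ symmetric, \emph{good} if
\begin{equation}\label{good}
\|K'-K_*\|_F\le\eta\theta/2,\qquad\|\Omega'-\Omega\|_F\le\theta/2.
\end{equation}
Good pairs have $\|K'\|_F\le3N$ and $\|\Omega'\|_F\le2N$. By \eqref{par},
\begin{equation}\label{room}
\theta\ge\eta\theta\ge4c_0N^3\mu^2u.
\end{equation}
For $k,j\ge0$ with $k+j\le N$, define
\[
p_{kj}(K',\Omega')=\det(W^TK'W),\qquad W=[e_1,\dots,e_k,\Omega'e_1,\dots,\Omega'e_j].
\]
The functions $p_{kj}(K+\eta G,\Omega)$ are at most $3N^2$ polynomials, of degree at most $3N$, in at most $3N^2$ free entries of $G$ and $\Omega$. None vanishes identically: take $K'=I_N$ and $W$ of full rank. We apply Lemma \ref{l:poly} to each. The total failure probability is at most $3N^2\cdot32(3N^2)^{3/2}(3N)^3\theta\le\delta$. Outside this event, at every good pair,
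\begin{equation}\label{event}
p_{kj}\ne0,\qquad\|\nabla_{\Omega'}\log|p_{kj}|\,\|_F\le1/\theta\qquad(k+j\le N).
\end{equation}
The rest of the proof is deterministic and assumes \eqref{event}.

\emph{Step 2: conditioning.} Fix a good pair and a level $k<N$. Let $S$ be the Schur complement of the leading $k\times k$ block of $K'$. Let $R_j$ consist of the last $r=N-k$ rows and the first $j$ columns of $\Omega'$. Schur's determinant formula gives $p_{kj}=p_{k0}\det(R_j^TSR_j)$. Hence the gradient of $\log|p_{kj}|$ with respect to $R_j$ is $2SR_j(R_j^TSR_j)^{-1}$, and \eqref{event} yields
\begin{equation}\label{proj}
\|\Pi_{kj}\|_2\le\frac{2N}{\theta}=\frac{\mu}{2N},\qquad\text{where}\quad\Pi_{kj}=SR_j(R_j^TSR_j)^{-1}R_j^T,\quad\Pi_{k0}=0.
\end{equation}

Call a partial factorization \eqref{partial} \emph{adapted} to $\Omega'$ if $R_r^TX$ is lower triangular. We claim that for a good pair and an adapted factorization,
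\begin{equation}\label{claim}
X\text{ and }D\text{ are nonsingular},\qquad\chi(X)\le\mu,\qquad s_1,\dots,s_r\ne0.
\end{equation}
Indeed, $S=XDX^T$ and $p_{kr}\ne0$, so $R_r$, $X$ and $D$ are nonsingular. Thus $R_j^TX=[\Theta,0]$ with $\Theta$ nonsingular of order $j$. Substitution gives $\Pi_{kj}=[x_1,\dots,x_j]\Theta^{-1}R_j^T$, and so $\Pi_{kj}X=[x_1,\dots,x_j,0]$. It follows that
\[
x_je_j^TX^{-1}=\Pi_{kj}-\Pi_{k,j-1},
\]
and \eqref{proj} gives $\chi(X)\le\mu$. Finally, by Schur's formula again,
\[
s_i=\sum_{j\ge i}d_j\xi_j^2=e_1^T(I_r-\Pi_{k,i-1})Se_1=p_{k+1,i-1}/p_{k,i-1}\ne0.
\]

An exact sweep preserves adaptedness, because $x_i'$ is a combination of $x_i,\dots,x_r$. So does a move $P$, if we replace $\Omega'$ by $P^{-T}\Omega'$ at the same time, as we always shall. Column scaling of $X$ has no effect on adaptedness.

\emph{Step 3: the initial factorization.} Let $Q$ and $\Omega_0$ be the exact matrices given by \eqref{house} for the stored $\Omega$. Then $\|\Omega_0-\Omega\|_F\le cN^3u$. The computed symmetric $M$ equals $Q^TK'Q$ with $\|K'-K_*\|_F\le cN^4u$. By \eqref{room}, the pair $(K',\Omega_0)$ is good. In particular $\Omega_0$ is nonsingular, so $\Pi_{0j}$ is unchanged if $\Omega_0$ is replaced by $Q$ in its definition.

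Suppose that after $j$ steps of Gaussian elimination the computed multipliers $T_j$, pivots $D_j$ and reduced matrix $M_j$ satisfy
\[
Q^TK'Q=T_jD_jT_j^T+\diag(0_j,M_j)
\]
with $(K',\Omega_0)$ good. Then $\diag(0_j,M_j)=Q^T(I_N-\Pi_{0j})K'Q$, so $\|M_j\|_F\le3\mu$. The next pivot is nonzero because $p_{0,j+1}\ne0$. The next exact column of $T$ is $t=Q^T\Pi_{0,j+1}Qe_{j+1}$, so $1\le\|t\|_2\le\mu/(2N)$. The computed step is the exact step for a symmetric perturbation of $M_j$ of Frobenius norm at most
\[
cu\|M_j\|_F\|t\|_2\le c\mu^2u/N.
\]
We absorb this perturbation into $K'$. By induction and \eqref{room}, all the pairs are good, and the computed $T$ and $D$ satisfy
\begin{equation}\label{K0}
K_0:=(QT)D(QT)^T,\qquad\|K_0-K_*\|_F\le c\mu^2u.
\end{equation}
This factorization of level $0$ is adapted to $\Omega_0$, since $\Omega_0^TQ$ and $T$ are lower triangular. The columns of $QT$ are computed with relative errors at most $cN^{5/2}u$ in norm. By \eqref{claim} and Lemma \ref{l:move}, a move of size at most $cN^{5/2}\mu u\le cN\mu^2u$ leads to the computed $X$ and $D$.

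\emph{Step 4: the sweeps.} Suppose that the computed $X$ and $D$ at the start of a sweep belong to an adapted partial factorization with a good pair. The first entries in \eqref{sw1} are computed as
\[
\wh s_i=\big(\wh s_{i+1}+d_i\xi_i^2(1+\tau_i')(1+\tau_i'')\big)(1+\tau_i),\qquad|\tau_i|,|\tau_i'|,|\tau_i''|\le u,\quad\tau_r=0.
\]
Put $\pi_i=\prod_{j=i}^r(1+\tau_j)$ and $\wt d_i=d_i(1+\tau_i')(1+\tau_i'')/\pi_{i+1}$. Dividing by $\pi_i$ and summing gives
\begin{equation}\label{sums}
\wh s_i=\pi_i\sum_{j\ge i}\wt d_j\xi_j^2.
\end{equation}
Let $\gamma=8Nu$. A move of size at most $3\gamma\mu$ replaces $D$ by $\wt D$. As checked below, the pair stays good. Let $w_i,s_i,x_i',d_i',l,\sigma$ now denote the exact results of the sweep on $(X,\wt D)$. By \eqref{claim} and \eqref{sums}, $\wh s_i=\pi_is_i\ne0$. So the computed sweep does not break down, and its sign $\sigma$ is correct. Moreover, each $d_i'$ and the first entry of $l$ are computed with relative error at most $\gamma$, whatever cancellation occurs in the sums.

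Let $v=\sum_ja_jx_j$ be any of the vectors $x_i'$ or $l$, with the coefficients given by \eqref{sw1}--\eqref{sw3}. In each computed entry, each term carries at most $3r+4$ rounding factors, including those in $\wt d_j/d_j$ and $\pi_i$. Hence $|\wh v-v|\le\gamma\sum_j|a_j||x_j|$, and \eqref{chi} gives
\[
\|\wh v-v\|_2\le\gamma\mu\|v\|_2.
\]
The exact sweep produces an adapted factorization of the next level with the same pair. If $r>1$, then $\chi(X')\le\mu$ by \eqref{claim}. A move of size at most $3\gamma\mu^2$ therefore leads to the computed $X'$ and $D'$.

At every point of this process, the sizes of the moves so far sum to at most $\rho=cN^2\mu^2u$, and $\rho\le1/4$. By \eqref{acc} and \eqref{K0}, the pair obtained after each move satisfies
\[
\|K'-K_*\|_F\le c\mu^2u+15N\rho,\qquad\|\Omega'-\Omega\|_F\le cN^3u+4N\rho.
\]
By \eqref{room} it is good. This completes the induction.

Lemma \ref{l:sum} now gives \eqref{st2} with $\eps=5\rho\le\eta$. The final matrix $K'=\wt LJ\wt L^T$ satisfies \eqref{good}, so $\|K'-K\|_2\le\eta\|G\|_2+\eta\theta/2\le2N\eta\|K\|_2$.
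\end{proof}

We next compare the theorem with the usual algorithm and record some consequences.

\begin{remark}\label{r:ex}
The usual algorithm for \eqref{saddle} computes the Cholesky factor $L_{11}$ of $A$, then $L_{21}=BL_{11}^{-T}$, and then the Cholesky factor of $C+L_{21}L_{21}^T$. In IEEE double precision, where $u=2^{-53}$, take
\[
A=\begin{bmatrix}2^{-52}&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\1&5/4\end{bmatrix},\qquad C=0.
\]
The matrix $K$ is well conditioned, $\|K\|_2\le3$ and $L_{44}=5/4$. Since $\fl(2^{52}+25/16)=2^{52}+2$, the algorithm returns $\wh L_{44}=\fl(\sqrt2)$.

No small $\Delta K$ explains this. The vector $v=(0,-5/4,-1,1)^T$ satisfies $Kv=-(25/16)e_4$. The last pivot of $K+\Delta K$ is $v^T(K+\Delta K)v-g^TK_3^{-1}g$, where $K_3$ is the leading $3\times3$ block of $K+\Delta K$ and $g$ holds the first three entries of $(\Delta K)v$. For $\|\Delta K\|_2\le1/4$ we have $\|K_3^{-1}\|_2\le4$, and so $|\wt L_{44}^2-25/16|\le8\|\Delta K\|_2$. Hence \eqref{st1}--\eqref{st2} require $\eps>10^{-2}$. Even if \eqref{st2} is weakened to $\|\wh L-\wt L\|_F\le\eps\|\wt L\|_F$, one needs $\eps>10^{-9}$.
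\end{remark}

\begin{remark}
Every normwise perturbation bound applies to an $\eps$-stable factor. For example, let $K$ be as in \eqref{saddle}, let $\eps\le1/2$, and suppose that $\sqrt N\eps\|K\|_2\|L^{-1}\|_2^2<1/2$. By \eqref{LY} and the uniqueness of the factorization, $J=J_{m+n}$ and
\[
\|\wh L-L\|_F\le(2+\sqrt2)\sqrt N\,\eps\,\|K\|_2\|L^{-1}\|_2\inf_\Sigma\kappa_2(L\Sigma^{-1})+2\eps\|\wh L\|_F.
\]
\end{remark}

\begin{remark}
The saddle point structure can be kept without any condition on $\|L^{-1}\|_2$. Let $u\le\eps\le1/8$, and compute an $\eps$-stable factor of the rounded matrix $K+4\eps\|K\|_2J_{m+n}$. The rounding and the backward error together are smaller than the shift. So the two diagonal blocks of the perturbed matrix are positive and negative definite, and $J=J_{m+n}$. The result is an $8\eps$-stable factor of $K$.
\end{remark}

\begin{remark}\label{r:prec}
For \eqref{saddle} with $\|K\|_2=1$ and $0<\tau\le1$, the factor of $K+\tau J_{m+n}$ has $\|L\|_2^2=O(1/\tau)$. The usual algorithm then has an error of order $\tau+u/\tau$, up to powers of $N$. If arithmetic with unit roundoff $u^2$ is available, or is simulated through the exact rounding properties of IEEE arithmetic, a shift of order $u$ therefore gives a stable factor. Theorem \ref{t:main} shows that no such arithmetic is needed.
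\end{remark}

\begin{remark}
The exponent $32$ comes mostly from union bounds, and we have not tried to reduce it. The bound gives no useful guarantee in double precision. Its content is that stability, uniformly in $K$, is possible with $O(N^3)$ operations, a number independent of $u$. Section 5 trades speed for a much smaller bound.
\end{remark}

\section{A stable LU factorization in $O(N^3)$ operations}

For a general $H\in\R^{N\times N}$ we keep the Schur complement as $XDY^T$. With $\xi_i=e_1^Tx_i$, $\zeta_i=e_1^Ty_i$ and $w_{r+1}=z_{r+1}=0$, a sweep computes
\begin{gather*}
w_i=w_{i+1}+(d_i\zeta_i)x_i,\qquad z_i=z_{i+1}+(d_i\xi_i)y_i,\qquad s_i=e_1^Tw_i,\\
x_i'=x_i-(\xi_i/s_{i+1})w_{i+1},\qquad y_i'=y_i-(\zeta_i/s_{i+1})z_{i+1},\qquad d_i'=d_is_{i+1}/s_i.
\end{gather*}
The first entry of $z_i$ equals $s_i$ and is copied from $w_i$. The new column of $L$ is $w_1/s_1$, with first entry set to $1$, and the new row of $U$ is $z_1^T$.

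\begin{algorithm}\label{a2}
Given $H\ne0$ and $\eta>0$, put $\alpha=\max|H_{ij}|$. Draw $G,\Psi,\Omega\in\R^{N\times N}$ with independent entries uniform in $[-1,1]$. Compute the Householder orthogonal factors $Q_1$ of $\Psi$ and $Q_2$ of $\Omega$. Factor $Q_1^T(H+\eta\alpha G)Q_2=T_1DT_2^T$, with $T_1,T_2$ unit lower triangular, by Gaussian elimination without pivoting. Set $X=Q_1T_1$ and $Y=Q_2T_2$, and do $N$ sweeps.
\end{algorithm}

\begin{theorem}
Let $H\ne0$ and $0<\delta<1$. Assume \eqref{par} with a sufficiently large absolute constant $c_0$, and put $\eps=2N\eta$. With probability at least $1-\delta$, and for all rounding errors allowed by the model, Algorithm \ref{a2} runs to completion in $O(N^3)$ operations and there is an exact LU factorization $H+\Delta H=\wt L\wt U$, with $\wt L$ unit lower triangular, such that for all $k$
\begin{gather*}
\|\Delta H\|_2\le\eps\|H\|_2,\qquad|\wh U_{kk}-\wt U_{kk}|\le\eps|\wt U_{kk}|,\\
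\|(\wh L-\wt L)e_k\|_2\le\eps\|\wt Le_k\|_2,\qquad\|e_k^T(\wh U-\wt U)\|_2\le\eps\|e_k^T\wt U\|_2.
\end{gather*}
\end{theorem}

\begin{proof}
Partial factorizations now have the form $H'=L'U'+\diag(0_k,XDY^T)$. An exact sweep raises the level by one, because
\[
d_ix_iy_i^T+\frac{w_{i+1}z_{i+1}^T}{s_{i+1}}=\frac{w_iz_i^T}{s_i}+d_i'x_i'y_i'^T.
\]
Applying Lemma \ref{l:move} to $X$ and to $Y$, with the same $\Gamma$, gives two matrices $P_1$ and $P_2$. A move replaces $H',L',U',\Psi',\Omega'$ by
\[
P_1H'P_2^T,\quad P_1L',\quad U'P_2^T,\quad P_1^{-T}\Psi',\quad P_2^{-T}\Omega'.
\]
It preserves the shapes and diagonals of $L'$ and $U'$, so the proof of Lemma \ref{l:sum} applies to each factor. We now follow the four steps of the proof of Theorem \ref{t:main}.

In Step 1, good triples also satisfy $\|\Psi'-\Psi\|_F\le\theta/2$. We take $p_{kj}=\det(W_1^TH'W_2)$, where $W_1$ and $W_2$ are formed from $\Psi'$ and $\Omega'$ as $W$ was. The bounds on the number of polynomials, their degrees and the number of variables are unchanged. So \eqref{event} holds for the gradients in both $\Psi'$ and $\Omega'$.

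In Step 2, let $Z_j$ and $R_j$ consist of the last $r$ rows and first $j$ columns of $\Psi'$ and $\Omega'$. Then $p_{kj}=p_{k0}\det(Z_j^TSR_j)$, whose logarithmic gradient in $Z_j$ is $SR_j(Z_j^TSR_j)^{-1}$. Hence $\Pi_{kj}=SR_j(Z_j^TSR_j)^{-1}Z_j^T$ satisfies \eqref{proj}. A factorization is adapted if $Z_r^TX$ and $R_r^TY$ are lower triangular. In that case $\Pi_{kj}X=[x_1,\dots,x_j,0]$ as before, so $\chi(X)\le\mu$ and $s_i=p_{k+1,i-1}/p_{k,i-1}\ne0$. Transposition gives $\chi(Y)\le\mu$.

In Step 3, the padded reduced matrix is $Q_1^T(I_N-\Pi_{0j})H'Q_2$, and the next column of $T_1$ is $Q_1^T\Pi_{0,j+1}Q_1e_{j+1}$. The error bounds are therefore the same. In Step 4, replace $\xi_i^2$ by $\xi_i\zeta_i$. The sums $s_i$ are computed only once, so one $\wt D$ serves for both sides. The estimate for $\wh v-v$ applies to $x_i'$ and $w_1/s_1$ through $\chi(X)$, and to $y_i'$ and $z_1$ through $\chi(Y)$. The induction and the conclusion follow as before.
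\end{proof}

\section{A deterministic algorithm for symmetric matrices}

We can also keep $X$ well conditioned by keeping it nearly orthogonal. The inverse of each Schur complement is a principal submatrix of the inverse of the previous one, so its eigenvalues solve a secular equation. We use the device of Gu and Eisenstat \cite{GE}, who reconstruct data for which the computed roots are exact. In this section $D=\Lambda^{-1}$, and $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ is stored.

\begin{algorithm}\label{a3}
Start from a computed eigendecomposition $K\approx X_0D_0X_0^T$. Replace any zero eigenvalue by $u\|D_0\|_2$, and set $X=X_0$, $\Lambda=D_0^{-1}$. For $r=N,\dots,1$, do the following.
\begin{enumerate}
\item Sort the $\lambda_i$ increasingly, permuting the columns of $X$ accordingly. Make them distinct by multiplying $\lambda_i$ by $1+8iu\sign\lambda_i$. Let $\xi^T$ be the first row of $X$, with entries of modulus less than $u$ replaced by $u$.
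\item For $j=1,\dots,r-1$, use the bisection described in the proof below to find a nonzero $\nu_j\in(\lambda_j,\lambda_{j+1})$ with
\begin{equation}\label{sec}
\Big|\sum_i\frac{\xi_i^2}{\lambda_i-\nu_j}\Big|\le cNu\sum_i\frac{\xi_i^2}{|\lambda_i-\nu_j|}.
\end{equation}
\item Compute $V=[v_1,\dots,v_{r-1}]$ and $s$ from
\[
y_i=\sign(\xi_i)\bigg(\frac{\prod_j(\nu_j-\lambda_i)}{\prod_{j\ne i}(\lambda_j-\lambda_i)}\bigg)^{1/2},\qquad
v_j=\frac{(\Lambda-\nu_jI_r)^{-1}y}{\|(\Lambda-\nu_jI_r)^{-1}y\|_2},\qquad s=\frac{\prod_j\nu_j}{\prod_i\lambda_i}.
\]
\item Output $\sigma=\sign s$ and the column $\sigma X\Lambda^{-1}y/\sqrt{|s|}$, with its first entry replaced by $\|\xi\|_2\sqrt{|s|}$. Replace $X$ by $XV$ without its first row, and $\Lambda$ by $\Lambda'=\diag(\nu_j)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
There is an absolute constant $c_1$ with the following property. Let $K\ne0$ be symmetric, let $c_1N^3u\le1$, and suppose that $D_0$ is diagonal with
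\[
\|X_0^TX_0-I_N\|_2\le1/4,\qquad\|K-X_0D_0X_0^T\|_2\le\eps_0\|K\|_2,\qquad\eps_0\le1/4.
\]
Then Algorithm \ref{a3} runs to completion in $O(N^4+N^3\log(1/u))$ operations and returns an $(\eps_0+c_1N^3u)$-stable factor of $K$.
\end{theorem}

\begin{proof}
The initial matrix $K_0=X\Lambda^{-1}X^T$ satisfies $\|K_0-K\|_2\le(\eps_0+cu)\|K\|_2$. Assume inductively that the singular values of $X$ lie in $[2/3,3/2]$. Put $b=\|\xi\|_2$, so that $b\le3$.

\emph{The roots.} Fix $j$ and put $\nu(t)=(\lambda_j+t\lambda_{j+1})/(1+t)$ for $t>0$. In
\[
\lambda_i-\nu(t)=\frac{(\lambda_i-\lambda_j)+t(\lambda_i-\lambda_{j+1})}{1+t}
\]
the two terms never have opposite signs. So this difference is evaluated with relative error $O(u)$, and a relative change of $O(u)$ in $t$ changes it by a relative $O(u)$. Let $\phi(t)$ be the sum of $\xi_i^2/|\lambda_i-\nu(t)|$ over $i>j$, divided by the sum over $i\le j$. It is evaluated with relative error $O(Nu)$, and
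\[
tu^2/9\le t\xi_{j+1}^2/b^2\le\phi(t)\le tb^2/\xi_j^2\le9t/u^2.
\]
Bisect $[u^3,u^{-3}]$ at geometric means, keeping the computed $\phi$ at most $1$ at one end and at least $1$ at the other. After $O(\log(1/u))$ steps the ends have ratio $1+O(u)$, so either end $t$ has $\phi(t)=1+O(Nu)$.

Define the real number $\nu_j=\nu(t')$, where $t'\lambda_{j+1}=\fl(t\lambda_{j+1})$. Then \eqref{sec} holds, and $\nu_j$ and all differences $\lambda_i-\nu_j$ are evaluated with relative error $O(u)$. If $\nu_j=0$, multiply $t$ by $1+8u$ and define $\nu_j$ again; the new value is nonzero. Consequently $s$ and all entries of $y$ and $V$ are computed with relative errors $O(Nu)$.

\emph{The exact step.} By interlacing, $y_i$ is real and nonzero, and partial fractions give
\[
\sum_i\frac{y_i^2}{\lambda_i-t}=\frac{\prod_j(\nu_j-t)}{\prod_i(\lambda_i-t)}.
\]
Taking $t\to\infty$, $t=0$ and $t=\nu_j$ gives $\|y\|_2=1$, $y^TDy=s$ and $V^Ty=0$. Since $(\Lambda-\nu_jI_r)v_j$ is a multiple of $y$, we have $v_i^T\Lambda v_j=\nu_jv_i^Tv_j$. The $\nu_j$ are distinct, so $[y,V]$ is orthogonal and $V^T\Lambda V=\Lambda'$. Checking on the basis $y,\Lambda v_1,\dots,\Lambda v_{r-1}$ shows that
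\begin{equation}\label{id}
D=\frac{Dyy^TD}{s}+V\Lambda'^{-1}V^T.
\end{equation}

Next put $g_i=\xi_i^2/(b^2y_i)$. Then $y^Tg=1$, and \eqref{sec} gives $|v_j^Tg|\le cNu|v_j|^T|g|\le cNu\|g\|_2$. Hence $\|g-y\|_2\le cN^{3/2}u$. As $\xi_i$ and $y_i$ have the same sign, $|\xi_i/b-y_i|\le|g_i-y_i|$. So the matrix $\wt X$, obtained from $X$ by replacing its first row with $by^T$, satisfies $\|\wt X-X\|_2\le cN^{3/2}u$. The first row of $\wt XV$ is zero. By \eqref{id}, $\wt XD\wt X^T$ therefore has an elimination step \eqref{elim} in which
\[
l=\sigma\wt XDy/\sqrt{|s|},\qquad e_1^Tl=b\sqrt{|s|},\qquad D'=\Lambda'^{-1},
\]
and $X'$ is $XV$ without its first row.

\emph{The errors.} The first entry of $l$ is computed with relative error $O(Nu)$. Since $\wt X$ is well conditioned, the whole vector has relative error $O(N^{3/2}u)$. The computed $X'$ has error at most $cNu\|X\|_F\|V\|_F\le cN^2u$. The singular values of the exact $X'$ lie between the extreme singular values of $\wt X$. Thus the interval containing the singular values widens by at most $cN^2u$ per step, which justifies the inductive assumption when $c_1$ is large. By the second bound in Lemma \ref{l:move}, the change of $\Lambda$ in step 1, the change from $X$ to $\wt X$, and the rounding of $X'$ and $\Lambda'$ are moves of size $O(N^2u)$. Lemma \ref{l:sum}, with $\rho=O(N^3u)$, completes the error analysis. Each step takes $O(r^3+r^2\log(1/u))$ operations.
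\end{proof}

\section{Concluding remarks}

The generalized Cholesky and LU factors, in a prescribed order, can be computed stably in working precision however large they are. Normwise perturbation bounds such as \eqref{LY} then describe the computed factors with no growth factor. The results concern the factors themselves. They do not say that $K-\wh LJ\wh L^T$ is small, or that substitution with $\wh L$ solves linear systems stably, and the algorithms do not exploit sparsity. We do not know whether a deterministic algorithm can combine the cost of Section 3 with the error bound of Section 5, or whether \eqref{st2} can be made entrywise at this cost without extra precision.

\begin{thebibliography}{99}\small
\bibitem{Zhao} J. Zhao, The generalized Cholesky factorization method for saddle point problems, Appl. Math. Comput. 92 (1998) 49--58.
\bibitem{CS} X.-W. Chang, D. Stehl\'e, Rigorous perturbation bounds of some matrix factorizations, SIAM J. Matrix Anal. Appl. 31 (2010) 2841--2859.
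\bibitem{LW} H. Li, Y. Wei, New rigorous perturbation bounds for the LU and QR factorizations, arXiv:1405.0179, 2014.
\bibitem{LY} H. Li, Y. Yang, New rigorous perturbation bounds for the generalized Cholesky factorization, arXiv:1409.6069, 2014.
\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, Philadelphia, 2002.
\bibitem{TB} L. N. Trefethen, D. Bau, Numerical Linear Algebra, SIAM, Philadelphia, 1997.
\bibitem{SU} R. Shah, J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189, 2026.
\bibitem{PQY} V. Y. Pan, G. Qian, X. Yan, Random multipliers numerically stabilize Gaussian and block Gaussian elimination: proofs and an extension to low-rank approximation, Linear Algebra Appl. 481 (2015) 202--234.
\bibitem{GSS} P. E. Gill, M. A. Saunders, J. R. Shinnerl, On the stability of Cholesky factorization for symmetric quasidefinite systems, SIAM J. Matrix Anal. Appl. 17 (1996) 35--46.
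\bibitem{SST} A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006) 446--476.
\bibitem{BD} M. I. Bueno, F. M. Dopico, Stability and sensitivity of tridiagonal LU factorization without pivoting, BIT 44 (2004) 651--673.
\bibitem{DGESVD} J. Demmel, M. Gu, S. Eisenstat, I. Slapni\v{c}ar, K. Veseli\'c, Z. Drma\v{c}, Computing the singular value decomposition with high relative accuracy, Linear Algebra Appl. 299 (1999) 21--80.
\bibitem{KM} Z. Kelley, R. Meka, Random restrictions and PRGs for PTFs in Gaussian space, in: Proc. 37th Computational Complexity Conference, 2022.
\bibitem{Kane} D. M. Kane, The correct exponent for the Gotsman--Linial conjecture, Comput. Complexity 23 (2014) 151--175.
\bibitem{Gent} W. M. Gentleman, Least squares computations by Givens transformations without square roots, J. Inst. Math. Appl. 12 (1973) 329--336.
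\bibitem{GGMS} P. E. Gill, G. H. Golub, W. Murray, M. A. Saunders, Methods for modifying matrix factorizations, Math. Comp. 28 (1974) 505--535.
\bibitem{DDH} J. Demmel, I. Dumitriu, O. Holtz, Fast linear algebra is stable, Numer. Math. 108 (2007) 59--91.
\bibitem{GE} M. Gu, S. C. Eisenstat, A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem, SIAM J. Matrix Anal. Appl. 15 (1994) 1266--1276.
\end{thebibliography}
\end{document}
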